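# Which worst-case depth profiles occur for finitely many layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which functions of the depth $k$ can be the statistical cost of composing layers from a fixed finite class. Cost is measured in the worst case over samples and up to constant factors. For a bounded output class of Rademacher complexity $O(n^{-1/2})$, the best constant in front of $n^{-1/2}$ at depth $k$, increased by one, is always of order $\sqrt{1+|E\cap[1,k]|}$ for some set $E$ of positive integers. Conversely, every $E$ occurs. Four ReLU blocks of width seven on the unit square, in which only one real bias depends on $E$, have this profile in the entropy integral, the Rademacher complexity and the minimax excess risk.

With finitely many rational ReLU blocks on the square, or finitely many prefix-rewriting chain-of-thought steps, the profile $k^{\gamma/2}$ occurs for every rational $0<\gamma<1$, and it is undecidable whether the profile is bounded. The profile $k^{1/4}$ already occurs for rational ReLU blocks on an interval.

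## 1 Introduction

In the state-transition model of Sonoda, Hashimoto, Ishikawa and Ikeda [1], formalized in the blueprint [2], a network of depth $k$ is an output layer composed with at most $k$ maps from a class $F$. Its estimation error is bounded by an entropy integral over these compositions, and the growth of that integral in $k$ is called the profile. For a finite class on a bounded state space, the mechanisms of [1] give three upper bounds on the profile: $1$, $\sqrt{\log k}$ and $\sqrt k$.

These mechanisms are sufficient conditions. A natural improvement would be a classification: a short list of possible profiles, and a test that tells which one a given class has. We show that neither exists, even in the ReLU and symbolic settings used in [1].

**Results.** All statements concern finite layer classes and worst-case samples or distributions.

1. *The possible profiles.* The squared Rademacher profile is comparable to a nondecreasing function with increments $0$ or $1$ (Theorem 7). There is no other constraint: four ReLU blocks in the plane realize any such function, with a matching lower bound for every learning rule (Theorem 11). In higher dimension, two blocks with Lipschitz constant arbitrarily close to one suffice (Theorem 12).

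2. *Finitely described layers.* Prefix-rewriting steps, and rational ReLU blocks in the plane, realize $k^{\gamma/2}$ for all rational $\gamma\in(0,1)$. For both, saturation is undecidable (Theorem 18). The method also improves the $\sqrt{\log k}$ bound of [2] for branching steps to a constant (Corollary 15).

3. *One dimension.* Five rational ReLU blocks on an interval have the profile $k^{1/4}$ (Theorem 20).

**Earlier work.** The closest result is that of Hanneke, Mehalel and Moran [3, Theorem 2.2]. They work in the autoregressive model, where one unknown next-token generator is iterated. They realize every monotone subadditive rate as a VC dimension, using a class of generators designed for that rate, and they note that subadditivity is not necessary. Our model is different. In it we obtain a necessary and sufficient condition, the realizing class is fixed except for one number, and the upper bounds hold on a full Euclidean box. For cardinalities of word balls in abstract semigroups, the corresponding inverse problem was solved by Bell and Zelmanov [4].

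Several devices are borrowed. Coding a stack by a point of a Cantor set, and storing advice in a real weight, come from Siegelmann and Sontag [5]. Checking a computation by two staggered pushdown tests goes back to Hartmanis [6]. Section 6 uses unreliable counters in the spirit of Mayr [7]. Undecidability of reachability and stability for piecewise affine systems is classical [8, 9]. Here the two pushdown tests run on *different sample points*, and it is the requirement of shattering that forces a program to pass both.

**Roadmap.** Section 2 fixes the setting. Sections 3 and 4 prove the first result, Section 5 the second, and Section 6 the third.

## 2 Setting

### 2.1 Word balls and exact profiles

**Definition 1.** For a class $F$ of self-maps of a metric space $(\mathcal X,d)$, let $B(k,F)$ be the set of compositions of at most $k$ maps from $F$, including the identity. For an output class $H$, put $\mathcal H_k=H\circ B(k,F)$. For a sample $S=(x_1,\dots,x_n)$, put $d_S(f,g)^2=\frac1n\sum_i d(f(x_i),g(x_i))^2$ and

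$$\mathsf V_k(S)=\int_0^\infty\sqrt{\log N(B(k,F),d_S,\varepsilon)}\,d\varepsilon,\qquad \hat{\mathfrak R}_S(\mathcal H_k)=\mathbb E_\sigma\sup_{h\in\mathcal H_k}\frac1n\sum_i\sigma_ih(x_i).$$

Here $N$ is the covering number and the $\sigma_i$ are independent random signs.

**Definition 2.** Our constructions use two models from [2].

- In the *ReLU model*, $\mathcal X$ is a Euclidean box. A layer is a block $x\mapsto\Pi_{\mathcal X}(V\operatorname{relu}(Wx+b)+c)$, where $\Pi_{\mathcal X}$ clips each coordinate. The output class is $H=\{\langle w,\cdot\rangle:\|w\|\le1\}$.
- In the *symbolic model*, $\mathcal X=\mathcal A^{\mathbb N}$ for a finite alphabet $\mathcal A$. Sequences that first differ at index $j\ge0$ have distance $\theta^j$, for a fixed $\theta\in(0,1)$. The output class is $H=\{x\mapsto w_{x_0}:w\in\mathbb R^{\mathcal A},\ \|w\|\le1\}$.

Write $\Pi(t)=\min\{1,\max\{0,t\}\}$. Labels lie in $\{0,1\}$, and $L$ is the risk for the bounded Lipschitz loss $|\Pi(4h(x))-y|$. Constants in $\lesssim$ and $\asymp$ never depend on $k$, $n$ or the sample.

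**Definition 3.** Put

$$\mathsf V_k=\sup_S\mathsf V_k(S),\qquad \mathfrak R(k,n)=\sup_{|S|=n}\hat{\mathfrak R}_S(\mathcal H_k),\qquad \mathfrak M(k,n)=\inf_{\hat h}\sup_P\Big(\mathbb E L[\hat h]-\inf_{\mathcal H_k}L\Big).$$

The infimum is over all learning rules that see $n$ independent examples from $P$. For $\psi\ge1$, the class $F$ has *exact profile* $\sqrt\psi$ if, for all $k\ge0$ and $n\ge1$,

$$1+\mathsf V_k\asymp\sqrt{\psi(k)},\qquad \mathfrak R(k,n)\asymp\mathfrak M(k,n)\asymp\min\{1,\sqrt{\psi(k)/n}\}.$$

It *saturates* if $\sup_k\mathsf V_k<\infty$.

### 2.2 From shattering and entropy to exact profiles

Say that $\mathcal H_k$ *shatters* a finite set if, for every subset, some $h\in\mathcal H_k$ is at least $1/4$ on the subset and zero on the remaining points. Let $\Delta(k)$ be the largest size of a shattered set. In all our examples, the output layer alone gives $\Delta(k)\ge1$.

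**Lemma 4. (Two-sided comparison.)** *For finite $F$ in either model, with constants depending only on $\mathcal X$,*

$$\min\{1,\sqrt{\Delta(k)/n}\}\lesssim\mathfrak M(k,n)\lesssim\mathfrak R(k,n)\lesssim\min\{1,(1+\mathsf V_k)/\sqrt n\}.$$

*In particular $\sqrt{\Delta(k)}\lesssim1+\mathsf V_k$. If $\Delta\gtrsim\psi$ and $\mathsf V_k\lesssim\sqrt{\psi(k)}$, then $F$ has exact profile $\sqrt\psi$.*

*Proof.* For unit-norm linear readouts of a $\Lambda_\Phi$-Lipschitz feature map bounded by $M$, Theorems 104, 113 and 426 of [2] give
$$\hat{\mathfrak R}_S(\mathcal H_k)\le(M+12\Lambda_\Phi\mathsf V_k(S))/\sqrt n.$$
Together with boundedness, this is the last inequality. Symmetrization and contraction for empirical risk minimization give $\mathfrak M\le8\mathfrak R$.

For the first inequality, take the uniform distribution on $s=\min\{\Delta(k),n\}$ shattered points. Given $b\in\{0,1\}^s$, label $x_j$ by $b_j$ with probability $1/2+\delta$, where $\delta=\sqrt{s/n}/8$. The Bayes risk is attained in $\mathcal H_k$, and the excess risk of $\hat h$ is
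$$\frac{2\delta}{s}\sum_j|\Pi(4\hat h(x_j))-b_j|.$$
Changing one bit of $b$ changes the law of the sample by Kullback–Leibler divergence at most $16n\delta^2/s=1/4$. Assouad's lemma [10, Theorem 2.12] gives expected excess risk $\gtrsim\delta$.

Taking $n=\Delta(k)$ gives the lower bound on $1+\mathsf V_k$. □

**Lemma 5. (Three entropy bounds.)** *Let $\mathcal G$ be a class of functions bounded by $5$, and let $s\ge1$. On every sample, its $L^2$ metric entropy at scale $\varepsilon\le1$ is:*

*(a) $O(s/\varepsilon)$, if its members are functions of one real variable with total variation at most $s$;*

*(b) $O(s\log(2/\varepsilon))$, if its members are functions of one real variable with at most $s$ affine pieces, discontinuities being allowed;*

*(c) $O(\log(2/\varepsilon))$, if it is given by one fixed formula in the variables and finitely many real parameters, using $+,-,\times,\min,\max$.*

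*Proof.* Monotone functions into $[0,1]$ have entropy $O(1/\varepsilon)$ under every probability measure [11, Theorem 2.7.5]. The Jordan decomposition gives (a).

A bounded class whose subgraphs have VC dimension $v\ge1$ has entropy $O(v\log(2/\varepsilon))$ [11, Theorem 2.6.7]. In (c), $v$ is finite by [12]. In (b), sort $3s$ points of the plane into $s$ consecutive triples by their abscissas. Each triple has a labeling that no affine function realizes, and a function with $s$ pieces is affine on at least one triple. Hence $v<3s$. □

## 3 A constraint on every finite layer class

**Definition 6.** For $E\subseteq\{1,2,\dots\}$, the *counting function* of $E$ is $\psi_E(k)=1+|E\cap[1,k]|$.

**Theorem 7. (Necessary condition.)** *Let $F$ be a finite class of self-maps of any set, and let $|h|\le M$ for all $h\in H$. Put $\rho(k)=\sup_n\sqrt n\,\mathfrak R(k,n)$, and assume $\rho(0)<\infty$. Then $1+\rho^2\asymp\psi_E$ for some $E$.*

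*Proof.* For $i\le k$, the class $\mathcal H_k$ is the union of the classes $\mathcal H_i\circ g$ over the at most $(|F|+1)^{k-i}$ maps $g\in B(k-i,F)$. The Rademacher supremum over $\mathcal H_i\circ g$ has mean at most $\rho(i)/\sqrt n$, because $g(S)$ is again a sample. By bounded differences, it is sub-Gaussian about its mean with variance proxy $M^2/n$. The maximal inequality gives

$$\rho(i)\le\rho(k)\le\rho(i)+M\sqrt{2(k-i)\log(|F|+1)}.\tag{1}$$

Define $E$ recursively by letting $k\in E$ exactly when $\psi_E(k-1)\le\rho(k)^2$. Induction gives $\psi_E\le1+\rho^2$.

For the reverse inequality, let $i$ be the largest integer in $[0,k]\setminus E$. Then $\psi_E(k)=\psi_E(i)+k-i$. Also $\rho(i)^2\lesssim\psi_E(i)$, by the definition of $E$ if $i\ge1$ and by the assumption if $i=0$. Now (1) gives $\rho(k)^2\lesssim\psi_E(k)$. □

## 4 Deep ReLU networks: every counting function occurs

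The construction uses two coordinates. The first stores bits at geometrically decreasing amplitudes. The second is a clock that limits how fast those amplitudes can be restored.

### 4.1 Four layers in the plane

**Definition 8.** For $b\in\{0,1\}$ let $\phi_b(t)=(1+2b+t)/5$. For a binary word $w=w_1\cdots w_j$, let $J_w=\phi_{w_1}\circ\cdots\circ\phi_{w_j}([0,1])$.

Given $E$, let $\omega$ be the word $11$ followed by infinitely many blocks, where block $i$ is $01$ if $i\in E$ and $0$ otherwise. Let $\xi_E$ be the point common to the intervals $J_w$ over all prefixes $w$ of $\omega$. Put

$$g_0(y)=\max\{y/2,\,2y-1\},\qquad g_1(y)=g_0(y)-\tfrac14\big(1-10|y-\tfrac12|\big)_+,\qquad h_b(y)=\min\{2^by,\tfrac14\}.$$

The class $F_E$ consists of two *write* layers and two *read* layers on $[0,1]^2$:

$$\mathsf w_b(y,z)=\big(\Pi(g_b(y)-25\operatorname{dist}(z,J_{11})),\ \xi_E\big),$$

$$\mathsf r_b(y,z)=\big(\Pi(h_b(y)-25\operatorname{dist}(z,J_b)),\ \Pi(5z-1-2b)\big).$$

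We call the subtracted terms *penalties*. The function $g_1$ needs five ReLU units and a penalty needs two, so all four blocks have width at most seven. Only the bias $\xi_E$ depends on $E$.

We record two properties.

**(W)** The map $g_0$ is an increasing homeomorphism of $[0,1]$. Both $g_b$ send $[0,3/5]$ into $[0,3/10]$, where they act as $y/2$. Hence the intervals $U_i=g_0^{-(i-1)}([2/5,3/5])$ are disjoint, and

$$g_{b_s}\circ\cdots\circ g_{b_1}=\begin{cases}2^{-(s-i)}\,g_{b_i}\circ g_0^{\,i-1}&\text{on }U_i,\ 1\le i\le s,\\ g_0^{\,s}&\text{elsewhere.}\end{cases}$$

**(C)** Start with $z=\xi_E$. Call a word of layers *legal* if it consists of write layers followed by read layers whose indices spell a prefix of $\omega$. A legal word incurs no penalty, and every other word sends the first coordinate to zero.

To see this, note that a correct read shifts the sequence coded by $z$. An incorrect read has penalty at least $5$. Since $11$ occurs only at the start of $\omega$, a write that follows correct reads finds $z\in J_0\cup J_{10}$ and has penalty at least $1$. Finally, every layer preserves $y=0$.

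**Lemma 9. (Lower bound.)** *For $F_E$ we have $\Delta(k)\ge\psi_E(k)/4$.*

*Proof.* Fix $j\ge0$ and put $A=\psi_E(j)+1$. The prefix of $\omega$ ending with block $j$ has $j$ zeros and $A$ ones. Apply $\mathsf w_{b_1},\dots,\mathsf w_{b_A}$ and then read this prefix. This word is legal and has length $j+2A$.

Take the inputs $(g_0^{-(i-1)}(1/2),\xi_E)$ for $1\le i\le A$. By (W), after the writes the first coordinate of input $i$ is $0$ if $b_i=1$, and $2^{-(A-i)}/4$ otherwise. The reads apply $y\mapsto\min\{2^Ay,1/4\}$, so the final value is $(1-b_i)/4$. Thus $\Delta(j+2A)\ge A$.

For $k\ge4$, take the largest $j$ with $j+2(\psi_E(j)+1)\le k$. Maximality gives $k-j\le2A+2$, so $\psi_E(k)\le\psi_E(j)+k-j\le4A$. For $k<4$, use $\Delta(k)\ge1$. □

The upper bound must also cover inputs whose clock is not set to $\xi_E$.

**Lemma 10. (Upper bound.)** *Consider all compositions from $F_E$, of any length, that use $\mathsf r_0$ at most $j$ times. On every sample, their entropy at scale $\varepsilon\le1$ is at most $C\psi_E(j)/\varepsilon$, where $C$ is universal.*

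*Proof.* The second coordinate of every composition has the form $\Pi(\lambda z-\lambda')$, possibly with $\lambda=0$. Lemma 5(c) covers these functions. For the first coordinate, we set aside the identity and distinguish two cases.

*Words that begin with a write.* After the first layer, $z=\xi_E$ on every input. By (C), the remaining layers act on the first coordinate either as zero or as
$$G=h\circ g_{b_s}\circ\cdots\circ g_{b_1}.$$
Here $h$ is the identity or $\min\{2^Ay,1/4\}$, and $A$ is the number of ones read. A prefix of $\omega$ with at most $j$ zeros has $A\le\psi_E(j)+1$.

By (W), the continuous function $G$ agrees with a nondecreasing function outside the intervals $U_i$. On $U_i$ it has at most two monotone pieces, with values in $[0,\min\{1,2^{A-(s-i)}\}]$. Therefore

$$\operatorname{TV}(G)\le1+2\sum_{l\ge0}\min\{1,2^{A-l}\}=2A+5.$$

Apply Lemma 5(a) to the image of the sample under each of the two possible first layers.

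*Words that begin with a read.* After the first layer, $y\le1/4$ forever. On $[0,1/4]$, all the maps $g_b,h_b$ have the form $\min\{\alpha y,\beta\}$ with $\alpha,\beta\ge0$, and this form is closed under composition.

Let $t$ be the position of the first write, or the last position if there is no write. We claim that the first coordinate after step $t$ is

$$\Pi\big(\min\{\alpha y,\beta\}-25\operatorname{dist}(\Pi(\lambda z-\lambda'),J)\big),\tag{2}$$

where $J\in\{J_0,J_1,J_{11}\}$ and the parameters depend only on the word. This is clear for an input that incurs no penalty before step $t$. Any earlier positive penalty comes from a read that sends the clock to $0$ or $1$, and both reads fix these points. The penalty at step $t$ is then at least $5$, so both the true coordinate and (2) vanish.

By (C), any remaining layers apply one more map $\min\{\alpha' y,\beta'\}$, possibly zero. All words in this case are therefore covered by one fixed formula, and Lemma 5(c) applies. □

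**Theorem 11. (Characterization of the profiles.)** *For every $E$, the class $F_E$ has exact profile $\sqrt{\psi_E}$, with universal constants. Consequently, $\sqrt\psi$ is the exact profile of some finite layer class with a bounded output class if and only if $\psi\asymp\psi_E$ for some $E$.*

*Proof.* Integrating Lemma 10 with $j=k$ gives $\mathsf V_k\lesssim\sqrt{\psi_E(k)}$. Combine this with Lemmas 9 and 4. Conversely, an exact profile satisfies $\rho^2\asymp\psi$, so Theorem 7 applies. □

For example, the squared profile can be $k^\gamma$ for any real $\gamma\in(0,1]$, or $k/\log k$, or $\log\log k$. It can also be below $\log\log k$ infinitely often and above $k/2$ infinitely often, which no subadditive function does.

Changing $E$ beyond $j$ moves $\xi_E$ by at most $5^{-j}$. Every neighborhood of each $\xi_E$ therefore contains biases that realize all possible profiles.

### 4.2 Two nearly non-expanding layers

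**Theorem 12. (Two layers suffice.)** *For every $\Lambda>1$ there is a box, depending only on $\Lambda$, on which each $\sqrt{\psi_E}$ is the exact profile of two $\Lambda$-Lipschitz ReLU blocks. The corresponding statement fails for one layer, and it fails for $\Lambda=1$.*

*Proof.* Let $\Lambda_0$ be a Lipschitz constant for all the layers of Definition 8. Choose $p\ge1$ with $\Lambda^p\ge\Lambda_0$, and put $T=4p$. Use $T$ planar slots indexed by $i\in\mathbb Z/T$, with the contents of slot $i$ scaled by $\Lambda^{i\bmod p}$.

The first layer moves the contents of every slot to the next slot. The second does the same, and also applies the four layers of $F_{E'}$ to the contents entering slots $0,p,2p,3p$, respectively. Here
$$E'=\{j:E\cap((j-1)T,jT]\ne\emptyset\}.$$
Each slot map has Lipschitz constant at most $\max\{\Lambda,\Lambda_0\Lambda^{1-p}\}=\Lambda$. Both layers are thus $\Lambda$-Lipschitz ReLU blocks.

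In $k$ steps, the contents of any one slot meet $\mathsf r_0$ at most $\lceil k/T\rceil$ times. There are $T$ possible final cyclic shifts, so Lemma 10 gives $\mathsf V_k^2\lesssim\psi_{E'}(\lceil k/T\rceil)$. Using the second layer once per revolution, we can apply any word of length at most $\lfloor k/T\rfloor$ to the contents of a chosen slot. Lemma 9 then gives $\Delta(k)\gtrsim\psi_{E'}(\lfloor k/T\rfloor)$. Both quantities are comparable to $\psi_E(k)$, and Lemma 4 applies.

For one layer, $|B(k,F)|\le k+1$, so $\mathsf V_k=O(\sqrt{\log k})$. For finitely many non-expanding layers on a box, the uniform covering number at each scale is bounded in $k$ [2, Theorem 236]. Its logarithm is also at most $k\log(|F|+1)$. Dominated convergence gives $\mathsf V_k=o(\sqrt k)$. □

## 5 Chain-of-thought steps and rational weights

Theorem 11 stores an arbitrary set in a real number. This section shows that finitely described layers also escape classification.

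### 5.1 Prefix rewriting and its planar realization

**Definition 13.** Let $\dagger\in\mathcal A$ be an error letter. A *table* is a finite set of rules $w\to w'$ between words not containing $\dagger$, such that no left side is a prefix of another. Its *symbolic step* sends $wx$ to $w'x$. If no rule applies, the result is $\dagger\dagger\cdots$.

A *program* is a finite sequence of tables. A *run* of a program is a sequence of rules, one from each table in order, that is applied without error to at least one input.

To pass to the plane, fix finitely many tables whose left sides have length at most $r$. Number the letters $0,\dots,|\mathcal A|-1$, put $D=2|\mathcal A|-1$, and associate $\varphi_c(t)=(2c+t)/D$ with letter $c$. For a word $w$, put $\varphi_w=\varphi_{w_1}\circ\cdots\circ\varphi_{w_j}$ and $I_w=\varphi_w([0,1])$. Let $\pi(x)$ be the point coded by the sequence $x$.

For a rule $\varrho=(w\to w')$, put

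$$T_\varrho=\varphi_{w'}\circ\Pi\circ\varphi_w^{-1},\qquad \chi_\varrho(t)=\big(1-2D^r\operatorname{dist}(t,I_w)\big)_+.$$

The *planar block* of a table is

$$(a,z)\longmapsto a\sum_\varrho\chi_\varrho(z/a)\,\big(1,T_\varrho(z/a)\big),$$

with value zero at $a=0$.

The intervals of the left sides are at least $D^{-r}$ apart. Hence at most one summand is nonzero, and the block preserves $[0,1]^2$. The map $T_\varrho$ is constant on each ramp of $\chi_\varrho$, so each summand is a continuous, compactly supported, piecewise affine function of $t=z/a$. The block therefore has the form $\sum_i c_i\operatorname{relu}(z-t_ia)$ with rational coefficients. It sends $(1,\pi(x))$ to $(1,\pi(x'))$ if a rule takes $x$ to $x'$, and to the origin if no rule applies.

**Lemma 14. (Few runs give small entropy.)** *If every program of length at most $k$ has at most $s$ runs, where $s\ge1$, then $\mathsf V_k\lesssim\sqrt s$ for both the symbolic steps and the planar blocks.*

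*Proof.* By induction, a run acts as a single rule $w\to v$. Indeed, it can be continued by $w_1\to w_1'$ exactly when one of $v,w_1$ is a prefix of the other. The new rule is $w\to w_1'u$ if $v=w_1u$, and $wu\to w_1'$ if $w_1=vu$.

*Symbolic steps.* Different runs have disjoint domains. In the coordinate $\pi$, a program is thus affine on at most $s$ intervals and constant elsewhere. Moreover,
$$d(x,x')\le(D|\pi(x)-\pi(x')|)^\kappa,\qquad \kappa=\min\{1,\log(1/\theta)/\log D\}.$$
Jensen's inequality and Lemma 5(b) give entropy $O(s\log(2/\varepsilon))$ in $d_S$.

*Planar blocks.* A nonempty program has the form $a\,\Theta(z/a)$. The function $\Theta$ is a sum, over sequences of rules $\varrho_1,\dots,\varrho_l$, of terms $\chi\cdot(1,T)$, where

$$T=T_{\varrho_l}\circ\cdots\circ T_{\varrho_1},\qquad \chi=\prod_i\chi_{\varrho_i}\circ T_{\varrho_{i-1}}\circ\cdots\circ T_{\varrho_1}.$$

By the induction above, the map $T$ of a nonempty run with right side $v$ has image $I_v$. If the next rule cannot continue the run, its interval is at distance at least $D^{-r}$ from $I_v$, and the term vanishes. So only runs contribute.

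For a run, all factors of $\chi$ equal one at some common point. Each factor is nondecreasing to the left of this point and nonincreasing to its right. Thus $\chi$ is unimodal, while $T$ is monotone. Each coordinate of $\Theta$ consequently has total variation at most $3s$. Since $a\le1$, Lemma 5(a) finishes the proof. □

**Corollary 15. (Branching steps saturate.)** *The branching family $F_{\rm b}$ of [2, Definition 610] satisfies $\sup_k\mathsf V_k<\infty$.*

*Proof.* By [2, Theorem 629], each of its programs deletes a prefix on one cylinder and is constant elsewhere. The symbolic part of the preceding proof applies with $s=1$. □

This removes the dependence on $k$ from [2, Theorem 636], although the same family has exponentially many separated programs in the uniform metric.

### 5.2 Two sample points check one computation

**Definition 16.** Let $\Gamma$ be a finite alphabet and $Z=(\Gamma\cup\{\square\})^2$. For $e\in Z^*$, let $\operatorname{src}(e)$ and $\operatorname{tgt}(e)$ be its two tracks with the blanks $\square$ deleted.

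A *marked graph* is a regular set of nonempty words over $Z$, called edges, together with a regular subset of marked edges. A *path* is a sequence of edges with $\operatorname{tgt}(e_i)=\operatorname{src}(e_{i+1})$. Its cost is $\sum_i|e_i|$. Let $\mu(k)$ be the largest number of marked edges on a path of cost at most $k$.

**Lemma 17. (Graphs give profiles.)** *From a marked graph one can compute finitely many tables whose symbolic steps and planar blocks both satisfy*

$$\Delta(4k)\ge\mu(k),\qquad \mathsf V_k\lesssim\sqrt{1+\mu(k)}.$$

*Proof.* Take a deterministic automaton, with initial state $q_0$ and transition function $\delta$, that recognizes both the edges and the marked edges. The *searching states* are its states $q$ and two new symbols $\mathtt M,\mathtt N$. The *verifying states* are three new symbols $\mathtt W,\mathtt U,\mathtt O$. The alphabet $\mathcal A$ is the disjoint union of these states, $\Gamma$, and $\{\bot,0,1,\dagger\}$.

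There is one table for each name in the left column.

| Name | Searching rules | Verifying rules |
|---|---|---|
| $\zeta\in Z$ | $q\to\delta(q,\zeta)\operatorname{tgt}(\zeta)$ | $\mathtt W\to\mathtt W$; $\ \mathtt O\operatorname{src}(\zeta)\to\mathtt O$ |
| $\mathsf{turn}$ | $q\to\mathtt M$ if $q$ accepts a marked edge; $\ q\to\mathtt N$ if $q$ accepts an unmarked edge | $\mathtt W\to\mathtt U$; $\ \mathtt O\bot\to\mathtt U\bot$ |
| $c\in\Gamma$ | $\mathtt Mc\to\mathtt M$; $\ \mathtt Nc\to\mathtt N$ | $\mathtt U\to\mathtt Uc$ |
| $\mathsf{end}_0,\mathsf{end}_1$ | $\mathtt N\bot\to q_0\bot$; $\ \mathtt M\bot0\to q_0\bot$ | $\mathtt U\to\mathtt O$ |

The table $\mathsf{end}_1$ has one further rule, the *switch* $\mathtt M\bot1\to\mathtt W\bot$.

A searching input that starts with $q_0\bot$ survives through the next $\mathsf{end}$ only if the program up to there is a *round*
$$e\ \ \mathsf{turn}\ \ \operatorname{tgt}(e)^{\rm rev}\ \ \mathsf{end}_b$$
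with $e$ an edge. A verifying input that starts with $\mathtt W\bot$ pushes the reversed word of each round and compares it with the source of the next edge. It therefore survives a sequence of rounds exactly when their edges form a path.

*Lower bound.* Take a path of cost at most $k$ with $\mu(k)$ marked edges. Its rounds form a program of length at most $4k$. End the $j$th marked round with $\mathsf{end}_{b_j}$. The input $q_0\bot0^{j-1}100\cdots$ searches until that round. It then fails if $b_j=0$, and it switches and survives if $b_j=1$. These $\mu(k)$ inputs are shattered by the indicator of the first letter $\dagger$. Their planar codes are shattered by the coordinate $a$.

*Upper bound.* Fix a nonempty program of length at most $k$. Apart from the switch, each table has at most one rule for each state, and a verifying state never returns to searching. A run is therefore determined by its initial state and by the time of its switch, if it has one.

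Suppose at least two switch times occur among the runs, and let $i<i'$ be the earliest and the latest. Just after time $i$, a run that switches at $i'$ has $q_0\bot$ on top. The program on $(i,i']$ is consequently a sequence of rounds. A run that switches at $i$ survives these rounds, so their edges form a path of cost at most $k$. Every switch time in $(i,i']$ ends a marked round of this path.

There are thus at most $1+\mu(k)$ switch times and $O(1+\mu(k))$ runs. Apply Lemma 14. □

### 5.3 Intermediate profiles and undecidability

**Theorem 18. (Finitely described layers.)** *The following hold both for finite classes of symbolic steps given by tables, and for finite classes of rational ReLU blocks on $[0,1]^2$.*

*(a) For every rational $\gamma\in(0,1)$, some class has exact profile $\sqrt{1+k^\gamma}$.*

*(b) For every computable, nondecreasing, unbounded $\tau:\mathbb N\to\mathbb N$, some class does not saturate but has $\mathsf V_k\lesssim\sqrt{1+\tau(k)}$.*

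*(c) Saturation is undecidable. Neither the saturating classes nor the non-saturating classes are recursively enumerable.*

*Proof.* (a) Write $\gamma=(q+1)/(p+2)$ with integers $0\le q\le p$. A vertex is an integer $l\ge1$ together with a $p$-digit counter in base $l$. Encode it as a word of length $l$ with one track $1^i0^{l-i}$ for each digit $i$.

The unique outgoing edge increments the counter. On overflow, it increases $l$ by one and sets all digits to zero. Mark the edge if the $p-q$ lowest digits of its source are zero. When the two endpoint words are written in parallel and padded with a blank, a finite automaton checks these conditions.

Base $l$ contributes $l^p$ edges of length $l$ or $l+1$, of which $l^q$ are marked. The path through the bases up to $R$ has cost $O(R^{p+2})$ and $\gtrsim R^{q+1}$ marks. Hence $1+\mu(k)\gtrsim k^\gamma$.

On any path, the bases up to $R$ contribute at most $R^{q+1}$ marks. Each mark in a larger base, except the last one, begins a stretch of cost at least $R^{p-q+1}$ with no other mark. Therefore
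$$\mu(k)\le R^{q+1}+1+k/R^{p-q+1}.$$
Taking $R=\lceil k^{1/(p+2)}\rceil$ gives $\mu(k)\lesssim1+k^\gamma$. Apply Lemmas 17 and 4.

(b), (c) Take a non-halting Turing machine with a one-way infinite tape and a distinguished signal state. Let $\operatorname{sig}(k)$ count the times $t<k$ at which it is in that state, when started on the blank tape.

A vertex is now a triple $(l,t,c)$, where $0\le t<l$ and $c$ is a configuration on $l$ cells. Encode it by a word of length $l$, with $t$ on a unary track. For $t<l-1$, the outgoing edge increments $t$ and performs one machine step, provided the result fits. For $t=l-1$, the edge leads to $(l+1,0,c_{\rm init})$, and it is marked if $c$ is in the signal state. These conditions are again regular.

The marks on a path of cost at most $k$ have distinct values $l\le k$. Every mark except possibly the first ends a simulation that began at $c_{\rm init}$, and so witnesses a signal at time $l-1$. Hence $\mu(k)\le1+\operatorname{sig}(k)$. Conversely, the path from $(1,0,c_{\rm init})$ has a mark for every signal. By Lemmas 17 and 4, the resulting class saturates exactly when the machine signals finitely often.

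For (b), let the machine give its $j$th signal only after finding a number $t$ with $\tau(t)\ge j$ and waiting $t$ steps. Then $\operatorname{sig}$ is unbounded and $\operatorname{sig}\le\tau$.

For (c), let the machine signal whenever a given enumeration produces a new element. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete, so neither it nor its negation is recursively enumerable. □

In particular, no effective list of checkable conditions, such as an extension of the mechanisms of [1], can capture exactly the saturating classes.

## 6 An intermediate profile on an interval

The ReLU illustration in [1] is one-dimensional. There, an intermediate profile can be obtained from two counters placed on the two sides of a common fixed point.

**Definition 19.** For $i\in\{2,4\}$, the number $i+2^{-a}$ codes the counter value $a\in\{0,1,\dots\}$ at *level* $i$. For $i,j\in\{2,4\}$ and $t\in[0,1]$, define nondecreasing maps of $[0,5]$ as follows.

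- $\operatorname{dec}_i$ vanishes on $[0,i-1]$ and sends $i+t$ to $i+\min\{1,2t\}$.
- $\operatorname{inc}_{ij}$ vanishes on $[0,i-1]$ and sends $i+t$ to $j+t/2$.
- $\operatorname{zero}_{ij}$ vanishes on $[0,i+\frac12]$ and sends $i+1$ to $j+1$.

Each map is constant on $[i+1,5]$ and is interpolated linearly on the remaining gap.

Write $(\alpha,\beta)$ for the map of $[-5,5]$ equal to $-\alpha(-x)$ for $x\le0$ and to $\beta(x)$ for $x\ge0$. Put

$$f_1=(\operatorname{dec}_4,\operatorname{inc}_{22}),\quad f_2=(\operatorname{zero}_{42},\operatorname{inc}_{24}),\quad f_3=(\operatorname{inc}_{22},\operatorname{dec}_4),\quad f_4=(\operatorname{inc}_{24},\operatorname{zero}_{42}).$$

Finally, put $f_5=f_2+\nu$, where $\nu(x)=5(1-|x+1|)_+$. All five maps are continuous and piecewise affine with rational data, so they are rational ReLU blocks.

**Theorem 20. (The profile $k^{1/4}$.)** *The class $\{f_1,\dots,f_5\}$ has exact profile $\sqrt{1+\sqrt k}$.*

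*Proof. The counters.* Let $f_1,\dots,f_4$ act componentwise on pairs in $[0,5]^2$. A *configuration* is a pair of codes, one at level $4$, called active, and one at level $2$.

Suppose the left counter is active. Then $f_1$ changes the values $(a,b)$ to $((a-1)_+,b+1)$. If $a=0$, then $f_2$ changes them to $(0,b+1)$ and makes the right counter active. In every other case, an entry of the pair is sent to the point $0$, where it stays. The situation with the right counter active is symmetric.

Call $f_2$ and $f_4$ *turns*. The sum of the counters never decreases, it increases at each turn, and just after a turn it is held entirely by the active counter. At least $i$ steps therefore separate turn $i$ from turn $i+1$.

Each of the four maps sends $(5,5)$ to a configuration. So a word of length at most $k$ that keeps both entries of $(5,5)$ positive has $O(\sqrt k)$ turns. Conversely, starting from the configuration $(5,3)$, one can use $f_2$ exactly $s$ times within $O(s^2)$ steps while staying among configurations.

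*Decomposition.* Let $G$ be a composition of at most $k$ layers. Let $\bar G$ be obtained by replacing each $f_5$ by $f_2$, and let $P_j$ and $Q_j$ be the parts of $\bar G$ before and after position $j$. These maps are nondecreasing and fix zero. The map $f_2$ vanishes on the support of $\nu$, and $f_5=f_2$ on the invariant interval $[0,5]$. Hence

$$G=\bar G+\sum_{j:\ \text{layer }j\text{ is }f_5}Q_j\circ\nu\circ P_j.\tag{3}$$

If $\nu(P_j(x))>0$ at a position $j$ carrying $f_2$ or $f_5$, then $\bar G(x)=0$, and the summands at all other positions vanish at $x$.

*Upper bound.* Each summand in (3) is unimodal and has total variation at most $10$. It is nonzero only if $P_j(-5)<0$ and $Q_j(5)>0$. If the summands at $j<j'$ are both nonzero, monotonicity shows that the part of $\bar G$ strictly between them keeps both entries of $(5,5)$ positive. There are therefore $O(1+\sqrt k)$ nonzero summands. Lemma 5(a) gives $\mathsf V_k^2\lesssim1+\sqrt k$.

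*Lower bound.* Take the word above that starts from $(5,3)$ and uses $f_2$ exactly $s$ times. At each position $j$ carrying $f_2$, we have $P_j(-5)=-5$ and $P_j(0)=0$. Choose $x_j$ with $P_j(x_j)=-1$.

Replace any subset of these occurrences by $f_5$. By (3), $G(x_j)=0$ if position $j$ is unchanged, and $G(x_j)=Q_j(5)$ otherwise. Monotonicity and the survival of the right counter give $Q_j(5)\ge2$. Thus $s$ points are shattered at depth $O(s^2)$, and Lemma 4 applies. □

## 7 Scope

The distributions in our lower bounds depend on $k$ and $n$, so the results do not describe the profiles of one fixed distribution. Theorem 7 uses the finiteness of $F$ and does not cover the parametric classes of [1], whose upper bound can grow like $k$. We do not know whether every counting function is realized by finitely many ReLU blocks on an interval, or whether saturation is decidable there.
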